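# Inference under shape restrictions: nearly sharp rates for the critical value adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freyberger and Reeves (2018) obtain confidence sets under shape restrictions by inverting a test based on the restricted estimator. Their main theorem needs a convex restriction. It also needs either an anti-concentration assumption or an addition to the critical value that dominates the Gaussian approximation error $\delta_n$. We prove a theorem that contains theirs. For sup-$t$ statistics and convex restrictions, the addition only has to dominate $\delta_n^2$ times a Gaussian width, plus a studentization error. Closed nonconvex restrictions are allowed under a stronger rate condition. For restrictions that are invariant to adding constants, an explicit rate condition replaces anti-concentration.

Consider spline regression with $K$ terms, a convex restriction, eight error moments, and negligible bias. Up to logarithms, an addition of order $K^2/n+\bar c_n\sqrt{K/n}$ suffices, where $\bar c_n$ is the order of the statistic in the Gaussian model. Examples show that neither term can be improved by more than logarithms. With monotone spline coefficients, five error moments, and negligible bias, the unadjusted test has exact asymptotic size if $K\log K=o(n^{2/5})$. The earlier conditions require $K=o(n^{1/5})$.

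Keywords: Shape restrictions, test inversion, anti-concentration, series estimation.

## 1 Introduction

Shape restrictions such as monotonicity can make nonparametric estimates much more precise. They also complicate inference, because the law of a restricted estimator changes with the slack of each constraint. Freyberger and Reeves (2018), henceforth FR, address this problem by test inversion. A hypothesized parameter value determines all slacks, so a critical value can be simulated by projecting a normal vector onto the local parameter space.

Theorem 1 of FR justifies this procedure for convex restrictions when the dimension $K$ grows with the sample size $n$. The test is uniformly valid once the critical value is increased by a number $\varepsilon_n$ that dominates all approximation errors. The unadjusted test has exact size under an additional anti-concentration condition, which FR assume. For spline regression their conditions include $K^5/n=o(\varepsilon_n^6)$.

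In this paper we leave the procedure unchanged and strengthen the theorem in three ways. First, for sup-$t$ statistics the error from coupling the estimator with a normal vector enters *quadratically*, although the statistic is only a Lipschitz function of the estimator. Second, the restricted parameter space only has to be closed, at the price of a stronger rate condition. This admits Slutsky and unimodality restrictions. Third, we prove an anti-concentration bound for sup-$t$ statistics under restrictions, such as monotonicity and concavity, that are unaffected by adding a constant to the function. We call these restrictions level invariant.

The table shows the resulting growth conditions for spline regression under standard design conditions, omitting logarithms and conditions on the bias. The second row uses five error moments and the other rows use four.

| Restriction | Critical value | FR | This paper |
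|---|---|---|---|
| Monotone coefficients | plus any fixed $\varepsilon>0$ | $K\ll n^{1/5}$ | $K\ll n^{1/2}$ |
| Monotone coefficients | unadjusted | $K\ll n^{1/5}$ and anti-concentration | $K\ll n^{2/5}$ |
| Any closed set | plus any fixed $\varepsilon>0$ | not covered | $K\ll n^{1/3}$ |

We also prove lower bounds for the feasible test in a regression model. They show that our adjustment is the smallest possible, up to logarithms, over the class of convex restrictions. They also show that the exponent $2/5$ cannot be raised over the class of convex level invariant restrictions whose Gaussian statistic is of logarithmic order. We do not claim that $2/5$ is optimal for monotonicity itself.

Several strands of work are related. Chernozhukov, Newey, and Santos (2023) and Fang and Seo (2021) allow for growing dimension, but their statistics are minimized criteria or distances to the restricted set. Ours is a function of the minimizer. Ketz (2018), Li (2025), and Fry (2026) study inference near the boundary for a parameter of interest of fixed dimension. Fry allows general compact parameter spaces and, as in Andrews and Shi (2013), adds a fixed constant to the critical value of his likelihood ratio test. Freyberger and Kappenberg (2026) study the choice of the projection norm. Imaizumi and Otsu (2020) approximate M-estimators by maximizers of Gaussian processes. We know of no improvement of FR's theorem for their own test.

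Gaussian approximation has advanced considerably since FR, but these advances alone do not give our rates. The bounds of Zhilova (2026) for convex sets and of Chernozhukov, Chetverikov, Kato, and Koike (2026) for rectangles do not apply directly, because the acceptance region is generally not convex. We use the coupling of Bonis (2020); see Cattaneo, Masini, and Underwood (2026) for recent alternatives. For splines its error is of order $K/\sqrt n$, and lattice examples show that this order cannot be improved (Zhai 2018). A Lipschitz bound therefore needs $\varepsilon_n\gg K/\sqrt n$. Even with our anti-concentration result, it gives exact size only for $K\ll n^{1/3}$.

Our main tool, Lemma 1, extends the disjointness argument behind Nazarov's (2003) inequality to near-minimizers of a least squares criterion over any closed set. Chernozhukov and Koike (2026) give Nazarov's inequality in terms of a Gaussian width. Changes of variables in the noise of a perturbed criterion also appear in Chaudhuri, Monteleoni, and Sarwate (2011). Other borrowed ideas are credited where they are used.

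**Outline:** Section 2 explains the main ideas and Section 3 states the general theorem. Section 4 treats regression, including the lower bounds, and Section 5 treats instrumental variables. Section 6 concludes. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_S$ is the spectral norm, and $\|a\|_\Omega^2=a'\Omega a$. We write $K=K_n$ and $\ell=\log(3K)$. The vector $G\sim N(0,I_K)$ is independent of the data. The class of distributions $\mathcal P$ may depend on $n$. All limits and order symbols are uniform over $P\in\mathcal P$, and "wpa1" means with probability approaching one.

## 2 Illustrative example

Anti-concentration can fail in the simplest setting. Suppose we observe $n$ draws from $N(\theta_0,1)$ and impose $\theta_0\ge0$. With $a=\sqrt n\theta_0$ and $Z\sim N(0,1)$, the statistic $\sqrt n|\hat\theta_r-\theta_0|$ is distributed as $|\max\{Z,-a\}|$. Its distribution function jumps at $a$ from $2\Phi(a)-1$ to $\Phi(a)$. For $a=1.8$ the jump is from $0.928$ to $0.964$, so the 95% quantile is an atom. A general theory therefore has to allow for an adjustment.

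To see why a very small adjustment suffices, let $\Lambda\subseteq\mathbb R^K$ be closed and convex. Consider the statistic $u'\lambda$, where $\|u\|=1$ and $\lambda$ is the projection of $Z\sim N(0,I_K)$ onto $\Lambda$. The projection of $z$ solves
$$\psi(z)=\max_{\lambda\in\Lambda}\{z'\lambda-\tfrac12\|\lambda\|^2\}.$$
Moving $z$ by $\delta$ can move the solution by $\delta$. However, the new solution is within $\Delta=\delta^2/2$ of being optimal in the original problem. If $\lambda$ is $\Delta$-optimal at $z$ and $\mu$ is $\Delta$-optimal at $z+su$, where $s>0$, then
$$u'\lambda-\frac{\Delta}{s}\le\frac{\psi(z+su)-\psi(z)}{s}\le u'\mu+\frac{\Delta}{s}.$$
The laws of $Z$ and $Z+su$ differ by at most $s$ in total variation. So for small fixed $s$, all $\Delta$-optimal points give nearly the same distribution of $u'\lambda$, up to a displacement of order $\delta^2$. A sup-$t$ statistic involves many directions $u$, and the direction must then depend on $z$. We show that a suitable choice makes $z\mapsto z+su(z)$ injective, which preserves the argument.

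## 3 General setup

We first recall the procedure of FR. Let $\theta_0\in\Theta_R\subseteq\mathbb R^K$. Let $\hat\theta_{ur}$ and $\hat\theta_r$ be unrestricted and restricted estimators, and put $S_n=\kappa_n(\hat\theta_{ur}-\theta_0)$ for a scaling sequence $\kappa_n$. Define
$$\Lambda=\kappa_n(\Theta_R-\theta_0),\qquad \Pi_\Omega(z)=\operatorname*{arg\,min}_{\lambda\in\Lambda}\|\lambda-z\|_\Omega .$$
If there are several minimizers, any measurable selection may be used.

Given a covariance estimator $\hat\Sigma$, a weight matrix $\hat\Omega$, and $\alpha\in(0,1)$, the statistic and the critical value are
$$T_n=T(\kappa_n(\hat\theta_r-\theta_0),\hat\Sigma),$$
$$\hat c=\inf\{c:P(T(\Pi_{\hat\Omega}(\hat\Sigma^{1/2}G),\hat\Sigma)\le c\mid\text{data})\ge1-\alpha\}.$$
The leading case is the sup-$t$ statistic
$$T(z,\Sigma)=\sup_{q\in\mathcal Q}\frac{|q'z|}{\|q\|_\Sigma},\tag{1}$$
where $\mathcal Q$ is a set of nonzero vectors.

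### 3.1 Assumptions and main result

Let $\varepsilon_n$ and $\delta_n$ be positive sequences converging to zero, and let $r_n\ge0$.

**Assumption 1.** $\hat\Omega$ and $\hat\Sigma$ are symmetric and positive definite wpa1, and $T_n=T(\Pi_{\hat\Omega}(S_n),\hat\Sigma)+o_p(\varepsilon_n)$.

**Assumption 2.** There are nonrandom symmetric positive definite matrices $\Omega,\Sigma$ and a vector $Z\sim N(0,\Sigma)$ with $\|S_n-Z\|_\Omega=O_p(\delta_n)$.

**Assumption 3.** With $k_n^2=1+\operatorname{tr}(\Omega\Sigma)$,
$$k_n\|\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I\|_S+\|\Omega^{1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|=O_p(\delta_n).$$

**Assumption 4.** $\Theta_R$ is closed and contains $\theta_0$.

**Assumption 5.** $T(\cdot,\Sigma)$ is 1-Lipschitz with respect to $\|\cdot\|_\Omega$. There are $\hat r=O_p(r_n)$ and $\hat\eta=o_p(\varepsilon_n)$ such that, wpa1, for all $z$,
$$|T(z,\hat\Sigma)-T(z,\Sigma)|\le\hat r\,|T(z,\Sigma)|+\hat\eta\,\|z\|_\Omega/k_n .$$

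**Assumption 6.** $T$ has the form (1). There is a vector $d$ with $\|d\|_{\Sigma^{-1}}=1$ such that $\Theta_R+\mathbb Rd=\Theta_R$ and $|q'd|\ge\|q\|_\Sigma/a_n$ for all $q\in\mathcal Q$. Moreover, $a_n\varepsilon_n\to0$.

The Lipschitz constant in Assumption 5 is a normalization, since rescaling $\Omega$ and $\hat\Omega$ does not affect the procedure. For the statistic (1) we can take $\hat\eta=0$ whenever $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_S=O_p(r_n)$ and $r_n\to0$.

Let $F=T(\Pi_\Omega(Z),\Sigma)$ be the statistic in the Gaussian model. The projection here is almost surely unique by Lemma 2. Let $H$ be the distribution function of $F$, and let $c_\beta=\inf\{c:H(c)\ge\beta\}$. The anti-concentration condition of FR is
$$H(c_\beta\pm\varepsilon_n)\to\beta\quad\text{for all }\beta\text{ in a neighborhood of }1-\alpha.\tag{AC}$$

Three more quantities enter the theorem.

- $w_n=E\,T(\Omega^{-1}\Sigma^{-1}Z,\Sigma)$ if $T(\cdot,\Sigma)$ is a seminorm, as in (1), and $w_n=\infty$ otherwise.
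- $\nu_n=1$ if $\Theta_R$ is convex. Otherwise $\nu_n=K\sqrt{\chi_n}$, where $\chi_n$ is the ratio of the largest to the smallest eigenvalue of $\Omega\Sigma$.
- $\bar c_n\ge1$ is any sequence with $F=O_p(\bar c_n)$. For a seminorm, $\bar c_n=k_n$ always works, because $0\in\Lambda$ implies $\|\Pi_\Omega(Z)\|_\Omega\le2\|Z\|_\Omega$.

**Theorem 1.** *Let Assumptions 1–5 hold and let*
$$\nu_n\delta_n\min\{1,w_n\delta_n\}+\bar c_nr_n=o(\varepsilon_n).\tag{2}$$
*Then*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(T_n\le\hat c-\varepsilon_n)\le1-\alpha\le\liminf_{n\to\infty}\inf_{P\in\mathcal P}P(T_n\le\hat c+\varepsilon_n).\tag{3}$$
*If either Assumption 6 or (AC) also holds, then*
$$\sup_{P\in\mathcal P}|P(T_n\le\hat c)-(1-\alpha)|\to0.\tag{4}$$

**Remark 1.** Theorem 1 contains Theorem 1 of FR. Put $m_n^2=K\lambda_{\max}(\Sigma)/\lambda_{\min}(\Omega)$. Their assumptions give the following.

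- $\Theta_R$ is closed and convex, and $\kappa_n(\hat\theta_r-\theta_0)$ is within $o_p(\varepsilon_n)$ of $\Pi_{\hat\Omega}(S_n)$.
- $\lambda_{\min}(\Sigma)$ and $\lambda_{\max}(\Omega)$ are bounded above and away from zero.
- $\lambda_{\min}(\Omega)^{-1/2}\|S_n-Z\|+m_n\|\hat\Sigma-\Sigma\|_S=o_p(\varepsilon_n)$ and $m_n^2\|\hat\Omega-\Omega\|_S/\lambda_{\min}(\Omega)=o_p(\varepsilon_n^2)$.
- Wpa1, $T(\cdot,\Sigma)$ and $T(\cdot,\hat\Sigma)$ are $C$-Lipschitz and differ at $z$ by at most $C\|z\|\|\hat\Sigma-\Sigma\|_S$.

Multiply $\Omega$ and $\hat\Omega$ by $C^2/\lambda_{\min}(\Omega)$. Then $C\|z\|\le\|z\|_\Omega$ and $k_n=O(m_n)$. Our Assumptions 1–5 hold with $r_n=0$, $\hat\eta=k_n\|\hat\Sigma-\Sigma\|_S$, and some $\delta_n=o(\varepsilon_n)$. Hence (2) holds.

The theorem rests on a finite sample inequality.

**Proposition 1.** *Let Assumption 4 hold and let $T(\cdot,\Sigma)$ be 1-Lipschitz with respect to $\|\cdot\|_\Omega$. Let $Z\sim N(0,\Sigma)$, a random vector $Y$, and a random symmetric positive definite matrix $\tilde\Omega$ have any joint distribution. For $\delta>0$ put*
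$$\rho=\|\Omega^{-1/2}\tilde\Omega\Omega^{-1/2}-I\|_S,\qquad \mathcal A=\{\rho\le\tfrac12,\ \|Y-Z\|_\Omega+\rho\|Z\|_\Omega\le\delta\}.$$
*Let $\zeta\in(0,1)$ and $e=64\zeta^{-2}\nu_n\delta\min\{1,w_n\delta\}$. Then, for all $c$,*
$$H(c-e)-2\zeta-P(\mathcal A^c)\le P\big(T(\Pi_{\tilde\Omega}(Y),\Sigma)\le c\big)\le H(c+e)+2\zeta+P(\mathcal A^c).$$

### 3.2 Rectangular confidence sets for functions

Let $T_n(\theta)$ and $\hat c(\theta)$ be computed with $\theta$ in place of $\theta_0$, and let
$$CI=\{\theta\in\Theta_R:T_n(\theta)\le\hat c(\theta)+\varepsilon_n\}.$$
As in FR, coverage of $\theta_0$ immediately gives simultaneous coverage of its functions.

**Corollary 1.** *Under Assumptions 1–5 and (2), for any family of real functions $h_l$, the intervals $[\inf_{CI}h_l,\sup_{CI}h_l]$ jointly cover the values $h_l(\theta_0)$ with probability at least $1-\alpha-o(1)$. Under Assumption 6 this remains true when $\varepsilon_n$ is omitted from $CI$.*

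## 4 Conditional mean estimation

Let $\{Y_i,X_i\}_{i=1}^n$ be a random sample from
$$Y=g_0(X)+U,\qquad E(U\mid X)=0,$$
where $X\in\mathcal X$ may be a vector.

### 4.1 Series regression

Let $p(x)\in\mathbb R^K\setminus\{0\}$ be a vector of basis functions. Put $p_i=p(X_i)$ and $\xi=\sup_x\|p(x)\|$. Let $\hat\theta_{ur}$ and $\hat\theta_r$ be the least squares estimators over $\mathbb R^K$ and $\Theta_R$, and let $\hat U_i$ be the unrestricted residuals. We take $\kappa_n=\sqrt n$,
$$\hat\Omega=\frac1n\sum_ip_ip_i',\qquad\hat\Sigma=\hat\Omega^{-1}\Big(\frac1n\sum_i\hat U_i^2p_ip_i'\Big)\hat\Omega^{-1},$$
and the statistic (1) with $\mathcal Q=\{p(x):x\in\mathcal X\}$. The population matrices are $\Omega=E(p_ip_i')$ and $\Sigma=\Omega^{-1}M\Omega^{-1}$, where $M=E(U_i^2p_ip_i')$.

**Theorem 2.** *Suppose that, for constants $C$ and $v\ge4$, every $P\in\mathcal P$ satisfies the following.*

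1. *$E(U^2\mid X)\ge1/C$ and $E(|U|^v\mid X)\le C$.*
2. *The eigenvalues of $\Omega$ lie in $[1/C,C]$.*
3. *$\Theta_R$ is closed, and $\theta_0\in\Theta_R$ satisfies $\sup_x|g_0(x)-p(x)'\theta_0|\le b_n$.*

*Let $\bar\nu_n=1$ if $\Theta_R$ is convex and $\bar\nu_n=K$ otherwise. Define*
$$\bar w_n=\sqrt\ell+E\sup_x\frac{|p(x)'G|}{\|p(x)\|},\qquad\delta_n=\xi\bar w_n\sqrt{\frac Kn}+\sqrt n\,b_n,\qquad r_n=\frac{\xi\bar w_n}{\sqrt n}+\frac{\xi^2\ell}{n^{1-2/v}},$$
$$e_n=\bar\nu_n\delta_n\min\{1,\bar w_n\delta_n\}+\bar c_nr_n.\tag{5}$$
*Then (3) holds whenever $e_n=o(\varepsilon_n)$.*

*Suppose further that $\Theta_R$ is level invariant, meaning that $p(\cdot)'d_0\equiv1$ and $\Theta_R+\mathbb Rd_0=\Theta_R$ for some $d_0$. Then (4) holds whenever $\xi e_n\to0$.*

We always have $\bar w_n=O(\sqrt K)$, and we may always take $\bar c_n=\sqrt K$. For convex $\Theta_R$, the rate conditions in Theorem 4 of FR therefore imply $e_n=o(\varepsilon_n)$. Corollary 1 gives a uniform band for $p(\cdot)'\theta_0$, which covers $g_0$ after being widened by $b_n$.

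**Corollary 2.** *Let $X\in[0,1]$ have a density in $[1/C,C]$, and let conditions 1 and 3 of Theorem 2 hold. Let $p$ consist of the B-splines of a fixed degree with equally spaced knots, multiplied by $\sqrt K$.*

*(i) Let $v=8$, let $\Theta_R$ be convex, and put*
$$e_n^*=\frac{K^2\ell^{3/2}}{n}+\bar c_n\ell\sqrt{\frac Kn}+nb_n^2\sqrt\ell .$$
*Then (3) holds if $e_n^*=o(\varepsilon_n)$. If $\Theta_R$ is level invariant and $\sqrt Ke_n^*\to0$, then (4) holds.*

*(ii) Let $\Theta_R=\{\theta:\theta_1\le\dots\le\theta_K\}$. Then $\bar c_n=\sqrt\ell$ is admissible. If $v=4$ and $K^2\ell^3/n+nb_n^2\to0$, then (3) holds for some $\varepsilon_n\to0$. If $v=5$, $K\ell=o(n^{2/5})$, and $nb_n^2\sqrt{K\ell}\to0$, then (4) holds.*

*(iii) Let $v=4$ and let $\Theta_R$ be any closed set. If $K^3\ell^2/n+Knb_n^2\sqrt\ell\to0$, then (3) holds for some $\varepsilon_n\to0$.*

**Remark 2.** For splines of degree at most two, the restriction in (ii) is equivalent to monotonicity of the function. If $b_n=K^{-\gamma}$, the rate conditions of FR can be met only when $\gamma>5/2$, which excludes the familiar case $\gamma=2$. Part (ii) needs $\gamma>1$ for (3) and $\gamma>3/2$ for (4).

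### 4.2 Lower bounds

The first two terms of $e_n^*$ are both needed, even with no bias and bounded errors.

**Theorem 3.** *In the setting of Corollary 2, let $X$ be uniform, let the splines have degree zero, and let $g_0=0$ and $\theta_0=0$. Let $U$ be independent of $X$, with mean zero, variance one, and two support points. Assume $K/\log n\to\infty$ and $K^2\le n$, and let $\varepsilon_n\ge0$.*

*(a) Suppose $1\le\bar c_n\le\sqrt K/\ell$ and $\varepsilon_n=o(\bar c_n\sqrt{K/n})$. For every $\beta>0$ there are such a distribution of $U$ and a sequence of closed convex sets $\Theta_R\ni0$ with $F=O_p(\bar c_n)$ and $\limsup_nP(T_n\le\hat c+\varepsilon_n)\le\beta$.*

*(b) Suppose $\varepsilon_n=o(K^2/(n\ell^2))$ and $U=\pm1$. There is a sequence of closed convex sets $\Theta_R\ni0$ with $F=O_p(1)$ and $P(T_n\le\hat c+\varepsilon_n)\to0$.*

*In either part, if $\varepsilon_n+K^{-1/2}$ also satisfies the condition imposed on $\varepsilon_n$, the sets can be chosen level invariant.*

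To read off the thresholds, take $K\asymp n^a$ with $0<a<1/2$ in this model, and consider the unadjusted test under convex level invariant restrictions. Among restrictions with $\bar c_n$ bounded by a power of $\log n$, the test is always asymptotically exact if $a<2/5$. Its coverage can tend to zero if $a>2/5$. Without a bound on $\bar c_n$, it is always exact if $a<1/3$ and can fail if $a>1/3$.

## 5 Instrumental variables estimation

Now let $\{Y_i,X_i,W_i\}_{i=1}^n$ be a random sample from $Y=g_0(X)+U$ with $E(U\mid W)=0$, where $X,W\in\mathcal X$. Let $Q_{WX}=E[p(W)p(X)']$, define $Q_{WW}$ and $Q_{XX}$ in the same way, and let hats denote sample analogs. Put
$$\Omega=Q_{WX}'Q_{WW}^{-1}Q_{WX},\qquad\Sigma=\sigma^2\Omega^{-1},\qquad\sigma^2=E(U^2).$$
As in FR, the estimators minimize the two stage least squares criterion. The matrix $\hat\Omega$ is the sample analog of $\Omega$, and $\hat\Sigma=\hat\sigma^2\hat\Omega^{-1}$ with $\hat\sigma^2=n^{-1}\sum_i\hat U_i^2$. The statistic is that of Section 4.1.

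**Theorem 4.** *Suppose that every $P\in\mathcal P$ satisfies condition 3 of Theorem 2 and the following.*

1. *$E(U^2\mid W)=\sigma^2\ge1/C$ and $E(U^4\mid W)\le C$.*
2. *The eigenvalues of $Q_{XX}$ and $Q_{WW}$ lie in $[1/C,C]$, and $\lambda_{\min}(Q_{WX}'Q_{WX})\ge\tau_n>0$.*

*Define $e_n$ by (5), with*
$$r_n=\xi\sqrt{\frac{\ell}{n\tau_n}},\qquad\delta_n=\sqrt K\,r_n+\sqrt n\,b_n,\qquad\bar w_n=1+\sup_{P\in\mathcal P}E\,T(Z,\Sigma).$$
*Then (3) holds if $e_n=o(\varepsilon_n)$. If $\Theta_R$ is level invariant and $\xi e_n/\sqrt{\tau_n}\to0$, then (4) holds.*

For convex $\Theta_R$, even the crude choice $\bar c_n=\sqrt K$ shows that (3) holds when
$$\frac{\xi^2K\ell}{n\tau_n}+nb_n^2=o(\varepsilon_n^2).$$
Theorem 5 of FR requires $\xi^2K^4/(n\tau_n^6)=o(\varepsilon_n^6)$ and $nb_n^2/\tau_n^2=o(\varepsilon_n^2)$.

## 6 Conclusion

The test of FR is valid for many more series terms, and for more restrictions, than their theorem shows. In spline regression with convex restrictions and eight error moments, we have determined the worst case order of the required adjustment up to logarithms.

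Some questions remain open. The sets in Theorem 3 are artificial and depend on $n$, so particular restrictions may permit faster growth of $K$. We have not shown that the factor $K$ for nonconvex sets is necessary. Finally, our results concern size and coverage, and do not address the width of the bands.

## A Useful lemmas

In Lemmas 1 and 2 and the proof of Proposition 1 we change coordinates by $z\mapsto\Omega^{1/2}z$. Then $\Omega=I$ and $Z\sim N(0,\Gamma)$, where $\Gamma$ has condition number $\chi=\chi_n$. Write $\varphi$ for the density of $Z$, $\Pi$ for $\Pi_I$, and $T$ for the transformed $T(\cdot,\Sigma)$. For a seminorm, $w=w_n=E\,T(\Gamma^{-1}Z)$.

The set $\Lambda$ is closed and contains $0$. The function $\psi(z)=\max_{\lambda\in\Lambda}\{z'\lambda-\frac12\|\lambda\|^2\}$ is finite and convex, whether or not $\Lambda$ is convex. For $\lambda\in\Lambda$ let
$$D_z(\lambda)=\psi(z)-z'\lambda+\tfrac12\|\lambda\|^2=\tfrac12\|z-\lambda\|^2-\min_{\mu\in\Lambda}\tfrac12\|z-\mu\|^2 .$$
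Let $T^+_\Delta(z)$ and $T^-_\Delta(z)$ be the maximum and minimum of $T$ on the compact set $\{\lambda\in\Lambda:D_z(\lambda)\le\Delta\}$. These functions are semicontinuous and hence measurable.

**Lemma 1.** *If $T$ is a seminorm, then for all $\Delta\ge0$, $\zeta\in(0,1)$, and $c$,*
$$P(T^-_\Delta(Z)\le c)\le P(T^+_\Delta(Z)\le c+4w\Delta/\zeta)+\zeta .$$

*Proof.* If $w=0$, then $T\equiv0$ and the claim is trivial. Otherwise put $s=\zeta/(2w)$. Write $T(\lambda)=\sup_{j\ge1}u_j'\lambda$ for a sequence $(u_j)$, and note that $|u_j'\lambda|\le T(\lambda)$. Fix $m$. Let $j(z)$ be the smallest index maximizing $\psi(z+su_j)$ over $j\le m$, and let $\mathcal M(z)=z+su_{j(z)}$.

*The map $\mathcal M$ is injective.* Suppose $\mathcal M(z)=\mathcal M(\tilde z)=y$ with $z\ne\tilde z$. Then the indices differ, say $j=j(z)<k=j(\tilde z)$. Put $h=s(u_k-u_j)$. Optimality of $j$ at $z$ gives $\psi(y)\ge\psi(y+h)$. Since $k$ is the smallest maximizer at $\tilde z$, we also have $\psi(y)>\psi(y-h)$. Adding these inequalities contradicts convexity of $\psi$.

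*The law of $\mathcal M(Z)$ is close to that of $Z$.* The map $\mathcal M$ is injective and is a translation on each of finitely many Borel sets. So for every Borel set $B$,
$$P(Z\in B)\ge\int_{\mathcal M^{-1}(B)}\varphi(\mathcal M(z))\,dz\ge P(\mathcal M(Z)\in B)-E\Big(1-\frac{\varphi(\mathcal M(Z))}{\varphi(Z)}\Big)_+ .$$
With $u=u_{j(Z)}$, the density ratio is $\exp(-su'\Gamma^{-1}Z-\frac12s^2u'\Gamma^{-1}u)$. For each $j$,
$$u_j'\Gamma^{-1}u_j=\tfrac\pi2(E|u_j'\Gamma^{-1}Z|)^2\le\tfrac\pi2w^2 .$$
Since $(1-e^{-x})_+\le x_+$, the expectation above is at most $sw+\frac\pi4s^2w^2\le\zeta$. Taking $B=\{T^-_\Delta>c\}$ yields
$$P(T^-_\Delta(Z)\le c)\le P(T^-_\Delta(\mathcal M(Z))\le c)+\zeta.\tag{6}$$

*Comparison of near-minimizers.* Let $D_z(\lambda)\le\Delta$ and $D_{\mathcal M(z)}(\mu)\le\Delta$. For every $j\le m$,
$$\psi(\mathcal M(z))\ge\psi(z+su_j)\ge\psi(z)-\Delta+su_j'\lambda .$$
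On the other hand,
$$\psi(\mathcal M(z))\le\Delta+\mathcal M(z)'\mu-\tfrac12\|\mu\|^2\le\Delta+\psi(z)+sT(\mu).$$
Therefore
$$\max_{\lambda:D_z(\lambda)\le\Delta}\ \max_{j\le m}u_j'\lambda\le T^-_\Delta(\mathcal M(z))+2\Delta/s .$$
The left side increases to $T^+_\Delta(z)$ as $m\to\infty$, and $2\Delta/s=4w\Delta/\zeta$. Insert this bound in (6) and let $m\to\infty$. ∎

The next lemma is a quantitative form of the classical fact that nearest points are unique almost everywhere. Its proof uses Minty's (1962) parametrization of monotone maps.

**Lemma 2.** *For $t\in(0,1)$ let $\mathcal G_t$ be the set of $z$ for which some $\lambda_0\in\Lambda$ satisfies*
$$\|z-\lambda\|^2\ge\|z-\lambda_0\|^2+t\|\lambda-\lambda_0\|^2\quad\text{for all }\lambda\in\Lambda.\tag{7}$$
*If $\Lambda$ is convex, then $\mathcal G_t=\mathbb R^K$. In general, $P(Z\notin\mathcal G_t)\le2tK\sqrt\chi$. In particular, $\Pi(Z)$ is almost surely unique.*

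*Proof.* The set $\mathcal G_t$ is closed, and (7) makes $\lambda_0$ the unique projection of $z$. Inequality (7) is equivalent to
$$2(z-\lambda_0)'(\lambda-\lambda_0)\le(1-t)\|\lambda-\lambda_0\|^2\quad\text{for all }\lambda\in\Lambda .$$
For convex $\Lambda$ and $\lambda_0=\Pi(z)$ the left side is nonpositive, which proves the first claim.

In general, the last display says that $\lambda_0$ is a projection of $N(z)=\lambda_0+(z-\lambda_0)/(1-t)$. The map $N:\mathcal G_t\to\mathbb R^K$ is onto, because any $x$ with projection $\lambda_0$ is the image of $z=(1-t)x+t\lambda_0$. If $\lambda_0$ and $\tilde\lambda_0$ are projections of $x$ and $\tilde x$, adding the two optimality inequalities gives $(\lambda_0-\tilde\lambda_0)'(x-\tilde x)\ge0$. Hence $\|z-\tilde z\|\ge(1-t)\|x-\tilde x\|$, so $N$ is Lipschitz with constant $1/(1-t)$.

Since $0\in\Lambda$, we have $\|\lambda_0-x\|\le\|x\|$, and therefore $\|z\|_{\Gamma^{-1}}\le(1+t\sqrt\chi)\|N(z)\|_{\Gamma^{-1}}$. An $L$-Lipschitz map multiplies volumes by at most $L^K$, so
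$$(1+t\sqrt\chi)^{-K}=\int\varphi((1+t\sqrt\chi)x)\,dx\le(1-t)^{-K}\int_{\mathcal G_t}\varphi((1+t\sqrt\chi)N(z))\,dz\le\frac{P(Z\in\mathcal G_t)}{(1-t)^{K}}.$$
Bernoulli's inequality gives the bound. Uniqueness follows by letting $t\to0$. ∎

**Lemma 3.** *Under Assumptions 4 and 6, $H$ is $a_n$-Lipschitz. Hence (AC) holds.*

*Proof.* Change signs in $\mathcal Q$ so that $q'd>0$. Write $Z=Z_\perp+Nd$, where $N=d'\Sigma^{-1}Z$ is standard normal and independent of $Z_\perp$. Invariance gives $\Pi_\Omega(Z)=\Pi_\Omega(Z_\perp)+Nd$. Thus $F=\max\{F_+,F_-\}$, where
$$F_\pm=\sup_{q\in\mathcal Q}\pm\, q'(\Pi_\Omega(Z_\perp)+Nd)/\|q\|_\Sigma .$$
Given $Z_\perp$, $F_+$ increases and $F_-$ decreases in $N$, each at rate at least $1/a_n$. Each therefore falls in an interval of length $h$ with probability at most $a_nh/\sqrt{2\pi}$. Adding the two bounds proves the claim. ∎

The next lemma is a version of the uniform Lipschitz property studied by Wang and Shen (2013) and Lebair and Shen (2015). We include a proof for our design.

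**Lemma 4.** *In the setting of Corollary 2(ii), $F=O_p(\sqrt\ell)$.*

*Proof.* The projection onto the monotone cone is a continuous selection from finitely many linear maps $BA^{-1}B'\Omega$, where $A=B'\Omega B$. Here the columns of $B$ are the indicators of a partition of $\{1,\dots,K\}$ into consecutive blocks, of sizes $n_j$. We bound these maps uniformly in the maximum norm.

The matrix $\Omega$ has fixed bandwidth and eigenvalues bounded above and away from zero. The same holds for the matrix with entries $A_{ij}/\sqrt{n_in_j}$. The inverse of such a matrix has entries bounded by $C'\varrho^{|i-j|}$, where $C'$ and $\varrho<1$ depend only on the bandwidth and the eigenvalue bounds (Demko, Moss, and Smith 1984). Since $n_j\ge1$, the absolute row sums of $A^{-1}$ are bounded. By bandedness, so are those of $A-\operatorname{diag}A$.

Let $y=B'\Omega z$ and $x_j=y_j/A_{jj}$. Since $|y_j|=O(n_j\|z\|_\infty)$ and $A_{jj}\ge n_j\lambda_{\min}(\Omega)$, we have $\|x\|_\infty=O(\|z\|_\infty)$. The identity $A^{-1}y=x-A^{-1}(A-\operatorname{diag}A)x$ then gives $\|BA^{-1}y\|_\infty=O(\|z\|_\infty)$.

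The projection is piecewise affine along every segment, so it is uniformly Lipschitz in $\|\cdot\|_\infty$. The set $\Lambda$ is a translate of the cone and contains $0$. Hence $\|\Pi_\Omega(Z)\|_\infty=O(\|Z\|_\infty)=O_p(\sqrt\ell)$. Finally, $T(z,\Sigma)=O(\|z\|_\infty)$, because $p(x)$ has a bounded number of nonzero entries. ∎

We also use two published inequalities.

**Coupling** (Bonis 2020, Theorem 1). Let $V_i\in\mathbb R^K$ be iid with mean zero, identity covariance, and finite fourth moments. Then $n^{-1/2}\sum_iV_i$ can be coupled with a standard normal vector so that the root mean squared distance is at most
$$14K^{1/4}\big\|E(V_1V_1'\|V_1\|^2)\big\|^{1/2}/\sqrt n.\tag{8}$$

**Matrix sums** (Tropp 2016, Theorem I). For independent mean zero $K\times K$ matrices $A_i$ and a universal constant $C_0$,
$$E\Big\|\sum_iA_i\Big\|_S\le C_0\sqrt\ell\,\max\Big\{\Big\|\sum_iEA_iA_i'\Big\|_S,\Big\|\sum_iEA_i'A_i\Big\|_S\Big\}^{1/2}+C_0\ell\big(E\max_i\|A_i\|_S^2\big)^{1/2}.\tag{9}$$

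## B Proof of Theorem 1

*Proof of Proposition 1.* Work in the coordinates of Appendix A. Let $\lambda=\Pi_{\tilde\Omega}(Y)$, $\lambda_0=\Pi(Z)$, and $\tilde\Omega=I+B$. Optimality of $\lambda$ in the norm $\|\cdot\|_{\tilde\Omega}$ gives
$$\begin{aligned}D_Z(\lambda)&=\tfrac12\|Y-\lambda\|^2-\tfrac12\|Y-\lambda_0\|^2+(Y-Z)'(\lambda-\lambda_0)\\&\le\tfrac12(\lambda-\lambda_0)'B(2Y-\lambda-\lambda_0)+(Y-Z)'(\lambda-\lambda_0).\end{aligned}$$
Since $0\in\Lambda$, on $\mathcal A$ we have $\|Y-\lambda\|\le\sqrt3\|Y\|$ and $\|Y-\lambda_0\|\le\|Y-Z\|+\|Z\|$. Hence, on $\mathcal A$,
$$D_Z(\lambda)\le\big\{2\rho(\|Y-Z\|+\|Z\|)+\|Y-Z\|\big\}\|\lambda-\lambda_0\|\le2\delta\|\lambda-\lambda_0\|.$$

Put $t=\zeta/(2\nu_n)$ and $\mathcal B=\mathcal A\cap\{Z\in\mathcal G_t\}$. By Lemma 2, $P(\mathcal B^c)\le P(\mathcal A^c)+\zeta$. On $\mathcal B$ we also have $D_Z(\lambda)\ge\frac t2\|\lambda-\lambda_0\|^2$, so
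$$\|\lambda-\lambda_0\|\le8\nu_n\delta/\zeta,\qquad D_Z(\lambda)\le\Delta:=16\nu_n\delta^2/\zeta .$$
If $w_n\delta\ge1$, the first bound gives $|T(\lambda)-F|\le e$ on $\mathcal B$, and the claim follows.

If $w_n\delta<1$, then $T$ is a seminorm and $e=4w_n\Delta/\zeta$. The interval $[T^-_\Delta(Z),T^+_\Delta(Z)]$ always contains $F$, and on $\mathcal B$ it contains $T(\lambda)$. By Lemma 1,
$$P(T(\lambda)\le c)-P(\mathcal B^c)\le P(T^-_\Delta(Z)\le c)\le P(T^+_\Delta(Z)\le c+e)+\zeta\le H(c+e)+\zeta,$$
$$P(T(\lambda)\le c)+P(\mathcal B^c)\ge P(T^+_\Delta(Z)\le c)\ge P(T^-_\Delta(Z)\le c-e)-\zeta\ge H(c-e)-\zeta.\qquad∎$$

*Proof of Theorem 1.* It suffices to argue along an arbitrary sequence $P_n\in\mathcal P$. We may redefine $\hat\Omega$ and $\hat\Sigma$ on an event of vanishing probability so that they are positive definite. Choose $\delta_n'\to0$ with $\delta_n'/\delta_n\to\infty$ so slowly that (2) still holds for $\delta_n'$.

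We apply Proposition 1 twice, with $\delta=\delta_n'$ and $\tilde\Omega=\hat\Omega$. The first application is to $(S_n,Z)$. The second, conditional on the data, is to
$$Y^*=\Sigma^{1/2}(I+B)^{1/2}G,\qquad Z^*=\Sigma^{1/2}G,\qquad B=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I .$$
Given the data, $Y^*\sim N(0,\hat\Sigma)$. Since $((I+B)^{1/2}-I)^2\preceq B^2$,
$$E(\|Y^*-Z^*\|_\Omega^2\mid\text{data})\le\|\Omega^{1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|^2=O_p(\delta_n^2).$$
In both applications $\rho=O_p(\delta_n/k_n)$, and the normal vector has $\Omega$-norm $O_p(k_n)$. Thus $P(\mathcal A^c)\to0$, and by Markov's inequality $P(\mathcal A^c\mid\text{data})=o_p(1)$. Also $e=o(\varepsilon_n)$ for each fixed $\zeta$.

Let $\lambda$ be the projection in either application. The proposition gives $T(\lambda,\Sigma)=O_p(\bar c_n)$, and $0\in\Lambda$ gives $\|\lambda\|_\Omega=O_p(k_n)$. By Assumption 5 and (2),
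$$T(\lambda,\hat\Sigma)-T(\lambda,\Sigma)=o_p(\varepsilon_n).$$

Let $\tilde H$ be either the distribution function of $T_n$ or the conditional distribution function that defines $\hat c$. Using Assumption 1 for the former, we have shown that for each fixed $\zeta>0$, wpa1,
$$H(c-\zeta\varepsilon_n)-\zeta\le\tilde H(c)\le H(c+\zeta\varepsilon_n)+\zeta\quad\text{for all }c.\tag{10}$$

The remaining quantile comparison follows FR. Let $\zeta<\min\{\alpha,1-\alpha\}$. The conditional version of (10) implies that, wpa1,
$$c_{1-\alpha-\zeta}-\zeta\varepsilon_n\le\hat c\le c_{1-\alpha+\zeta}+\zeta\varepsilon_n .$$
The version for $T_n$ then gives, for $x\in\{-1,0,1\}$,
$$\begin{aligned}P(T_n\le\hat c+x\varepsilon_n)&\ge H(c_{1-\alpha-\zeta}+(x-2\zeta)\varepsilon_n)-\zeta-o(1),\\P(T_n\le\hat c+x\varepsilon_n)&\le H(c_{1-\alpha+\zeta}+(x+2\zeta)\varepsilon_n)+\zeta+o(1).\end{aligned}$$
For $x=1$ the lower bound is at least $1-\alpha-2\zeta-o(1)$. For $x=-1$ the upper bound is at most $1-\alpha+2\zeta+o(1)$. Letting $\zeta\to0$ proves (3). For $x=0$ and small $\zeta$, (AC) places both bounds within $2\zeta+o(1)$ of $1-\alpha$, which proves (4). By Lemma 3, Assumption 6 implies (AC). ∎

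## C Proofs for Sections 4 and 5

*Proof of Theorem 2.* We have $\xi^2\ge K/C$. Under either hypothesis $e_n\to0$, so $\delta_n\to0$ and $r_n\to0$. Assumption 1 holds with no remainder, because the criterion is quadratic. Positive definiteness wpa1 follows from the bounds below.

The eigenvalues of $\Omega$, $M$, and $\Sigma$ are bounded above and away from zero. Hence $\chi_n=O(1)$ and $k_n=O(\sqrt K)$, and $T(\cdot,\Sigma)$ is 1-Lipschitz after a bounded rescaling of $\Omega$. By Jensen's inequality, the expected seminorm of a centered normal vector is monotone in its covariance matrix. Thus $w_n=O(\bar w_n)$ and $\sup_x|p(x)'Z|=O_p(\xi\bar w_n)$.

*Coupling.* By (9), $\|\hat\Omega-\Omega\|_S=O_p(\xi\sqrt{\ell/n})$. For $V_i=M^{-1/2}p_iU_i$, the matrix $E(V_1V_1'\|V_1\|^2)$ has spectral norm $O(\xi^2)$. So (8) provides $N\sim N(0,M)$ with
$$\Big\|n^{-1/2}\sum_ip_iU_i-N\Big\|=O_p(\xi\sqrt{K/n}).$$
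Let $B_i=g_0(X_i)-p_i'\theta_0$. Least squares projection is a contraction, so $\|\hat\Omega^{-1/2}n^{-1/2}\sum_ip_iB_i\|\le\sqrt n\,b_n$. Since $S_n=\hat\Omega^{-1}n^{-1/2}\sum_ip_i(U_i+B_i)$ and $\|N\|=O_p(\sqrt K)$, Assumption 2 holds with $Z=\Omega^{-1}N$.

*Covariance estimation.* Let $\tilde M=n^{-1}\sum_iU_i^2p_ip_i'$, and let $\hat M$ use $\hat U_i$ instead. A second moment calculation gives $\|\tilde M-M\|=O_p(\xi\sqrt{K/n})$. Since $(E\max_iU_i^4)^{1/2}=O(n^{2/v})$, inequality (9) gives $\|\tilde M-M\|_S=O_p(r_n)$. Next,
$$D:=\max_i|\hat U_i-U_i|\le b_n+n^{-1/2}\sup_x|p(x)'S_n|=O_p(\xi\bar w_n/\sqrt n).$$
By the Cauchy–Schwarz inequality,
$$\|\hat M-\tilde M\|_S\le2D\|\tilde M\|_S^{1/2}\|\hat\Omega\|_S^{1/2}+D^2\|\hat\Omega\|_S=O_p(\xi\bar w_n/\sqrt n).$$
Using $\|\cdot\|\le\sqrt K\|\cdot\|_S$ for $\hat M-\tilde M$ and $\hat\Omega-\Omega$, we obtain $\|\hat\Sigma-\Sigma\|_S=O_p(r_n)$ and $\|\hat\Sigma-\Sigma\|=O_p(\delta_n)$. Assumptions 3 and 5 follow, and Theorem 1 gives (3).

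*Level invariance.* We have $\|d_0\|_\Omega=1$, so $\|d_0\|_{\Sigma^{-1}}=O(1)$. Also $p(x)'d_0=1$ and $\|p(x)\|_\Sigma=O(\xi)$. Thus Assumption 6 and (2) hold with $d=d_0/\|d_0\|_{\Sigma^{-1}}$, $a_n=O(\xi)$, and $\varepsilon_n=\sqrt{e_n/\xi}$. ∎

*Proof of Corollary 2.* For these bases, condition 2 of Theorem 2 is the standard $L^2$ stability of B-splines. Local support gives $\xi\asymp\sqrt K$ and $\bar w_n\asymp\sqrt\ell$. Thus
$$\delta_n^2\asymp K^2\ell/n+nb_n^2,\qquad r_n\asymp\sqrt{K\ell/n}+K\ell n^{2/v-1}.$$
In (i), $K^2\le n$ eventually, so $r_n=O(\ell\sqrt{K/n})$ and $e_n=O(e_n^*)$.

In (ii), Lemma 4 gives $\bar c_n=\sqrt\ell$, and the cone is level invariant because B-splines sum to one. For $v=4$ we get $e_n=O(\delta_n+K\ell^{3/2}/\sqrt n)\to0$. For $v=5$,
$$\xi e_n=O\Big(\frac{K^{5/2}\ell^{3/2}}n+nb_n^2\sqrt{K\ell}+\frac{K\ell}{\sqrt n}+\frac{(K\ell)^{3/2}}{n^{3/5}}\Big)\to0 .$$

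In (iii), take $\bar\nu_n=K$ and $\bar c_n=\sqrt K$ to get $e_n\to0$. ∎

*Proof of Theorem 3.* Let $m=n/K\ge K$, and let $I_k$ index the observations in cell $k$. Here $\Omega=\Sigma=I$, the matrices $\hat\Omega$ and $\hat\Sigma=\operatorname{diag}(\hat\sigma_k^2)$ are diagonal, and $T(z,\hat\Sigma)=\max_k|z_k|/\hat\sigma_k$. With $V_k=m^{-1/2}\sum_{i\in I_k}U_i$,
$$\hat\Omega_{kk}=\frac{|I_k|}{m},\qquad\hat\sigma_k^2=\hat\Omega_{kk}^{-2}\Big(\frac1m\sum_{i\in I_k}U_i^2-\frac{V_k^2}{m\hat\Omega_{kk}}\Big).$$
Put $\rho=\sqrt{\ell/m}$. Bernstein's inequality gives $\max_k(|\hat\Omega_{kk}-1|+|\hat\sigma_k-1|)=O_p(\rho)$.

*Step 1: a common construction.* Fix an integer $J>1/\alpha$. Let $L=\lfloor(K-J)/2\rfloor$ and $R=\sqrt L/\ell$. With $\mathbf e_k$ the coordinate vectors, put $f_j=(\mathbf e_{J+2j-1}-\mathbf e_{J+2j})/\sqrt2$ for $j\le L$. For $t\in\mathbb R^J$ and $x\in\mathbb R^L$ write
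$$(t,x)=\sum_{j\le J}t_j\mathbf e_j+\sum_{j\le L}x_jf_j .$$
For $y\in\mathbb R^K$ write $y^{(1)}=(y_j)_{j\le J}$ and $y^{(2)}=(f_j'y)_{j\le L}$.

Let $c=\bar c_n$ in part (a) and $c=1$ in part (b). Below we choose a compact set
$$\mathcal E\subseteq\{(t,x):\|t\|_\infty\le2c,\ \|x\|\le2R\}$$
that contains $\{t_0\}\times\{\|x\|=R\}$ for some $t_0$. Let $\Lambda_0$ be the convex hull of $\mathcal E\cup\{0\}$. Set $\Lambda=\Lambda_0+\iota\mathbb R\mathbf 1$ and $\Theta_R=\Lambda/\sqrt n$. Here $\mathbf 1$ is a vector of ones, $\iota=1$ in the level invariant version, and $\iota=0$ otherwise. Choose $M_n\to\infty$ so slowly that $\varepsilon_n+\iota M_nK^{-1/2}$ satisfies the condition imposed on $\varepsilon_n$.

The statistic, the simulation, and $F$ each use the minimizer $\lambda$ of $\frac12\lambda'A\lambda-y'\lambda$ over $\Lambda$. The pair $(A,y)$ is respectively $(\hat\Omega,V)$, $(\hat\Omega,\hat\Omega\hat\Sigma^{1/2}G)$, and $(I,G)$. Condition on the regressors in the first case and on the data in the second. In all three cases the coordinates of $y$ are then independent and centered. Wpa1 they are uniformly sub-Gaussian, and their variances are uniformly $1+o_p(1)$. Consequently,
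$$\|y\|_\infty=O_p(\sqrt\ell),\quad y^{(1)}=O_p(1),\quad\mathbf 1'y=O_p(\sqrt K),\quad\|y^{(2)}\|=\sqrt L(1+o_p(1)).$$
In the simulation, order symbols refer to the joint law of the data and $G$. An event that holds wpa1 then has conditional probability $1-o_p(1)$ given the data.

Write $\lambda=(t,x)+\gamma\mathbf 1$ with $(t,x)\in\Lambda_0$, where $\gamma=0$ if $\iota=0$. Let $z=y-A\lambda$. The first order conditions say that $(t,x)$ maximizes $z'\mu$ over $\mu\in\Lambda_0$, and that $\mathbf 1'z=0$ if $\iota=1$.

We have $\|(t,x)\|=O(R)$ and $\rho R\le\ell^{-1/2}$. If $\iota=1$, the condition $\mathbf 1'z=0$ gives
$$K\gamma=\mathbf 1'y-\sum_jt_j+O_p\big(\rho\sqrt K(R+\sqrt K|\gamma|)\big),$$
so $\gamma=O_p(K^{-1/2})$. For either value of $\iota$ it follows that
$$z^{(1)}=y^{(1)}-t+o_p(1),\qquad\|z^{(2)}-y^{(2)}+x\|=O_p(\rho R).\tag{11}$$
In particular $\|z^{(2)}\|=\sqrt L(1+o_p(1))$. Put $u=z^{(2)}/\|z^{(2)}\|$. Since $c^2=O(K/\ell^2)$,
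$$z'(t_0,Ru)=(L/\ell)(1+o_p(1))+O_p(c^2)>0\quad\text{wpa1}.$$
So wpa1 the origin is not a maximizer, and $(t,x)$ is a convex combination of maximizers of $z'\mu$ over $\mathcal E$.

*Step 2: part (a).* Let $\eta=\ell^{-1/4}$ and
$$\mathcal E=\{c\mathbf 1+\eta\mathbf e_j\in\mathbb R^J:j\le J\}\times\{\|x\|=R\}.$$
Then $x=Ru$ wpa1, and (11) gives $\|x\|_\infty=O_p(\ell^{-1/2})$. Hence $F=O_p(c)$.

Also $z^{(1)}=y^{(1)}-c\mathbf 1+o_p(1)$, and $y^{(1)}$ converges in distribution to $N(0,I_J)$. So wpa1 $t=c\mathbf 1+\eta\mathbf e_{j^*}$, where $j^*=\arg\max_{j\le J}y_j$. Since $c\rho\le\ell^{-1/2}=o(\eta)$, wpa1
$$T(\lambda,\hat\Sigma)=(c+\eta+\gamma)/\hat\sigma_{j^*}.$$

Let $\hat\sigma_{(1)}\le\hat\sigma_{(2)}$ be the two smallest of $\hat\sigma_1,\dots,\hat\sigma_J$. In the simulation, each value of $j^*$ has conditional probability $1/J+o_p(1)$. Since $1/J<\alpha$, wpa1
$$\hat c\le(c+\eta)/\hat\sigma_{(2)}+\iota M_nK^{-1/2}.$$

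For the statistic, put $s=E(U^3)$. A standardized two-point variable satisfies $U^2=sU+1$, so $E(U^4)=1+s^2$. Expanding $\hat\sigma_j^2$ gives
$$\sqrt m(\hat\sigma_j^2-1)=m^{-1/2}\sum_{i=1}^n\{(U_i^2-2)1(i\in I_j)+1/K\}+o_p(1).$$
By the Lindeberg theorem, the pairs $(V_j,\sqrt m(\hat\sigma_j^2-1))$, $j\le J$, converge to independent centered normal pairs with variances $1$ and $1+s^2$ and covariance $s$. Their correlation tends to $-1$ as $s\to-\infty$. We can therefore fix the law of $U$ so that the event $\hat\sigma_{j^*}=\hat\sigma_{(1)}$ has limiting probability at least $1-\beta$.

On this event, apart from a set of vanishing probability,
$$T_n-\hat c\ge c\,(1/\hat\sigma_{(1)}-1/\hat\sigma_{(2)})-2\iota M_nK^{-1/2}.$$
The variable $\sqrt m(1/\hat\sigma_{(1)}-1/\hat\sigma_{(2)})$ converges in distribution to a strictly positive limit, while $\varepsilon_n+\iota M_nK^{-1/2}=o(c/\sqrt m)$. This proves (a).

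*Step 3: part (b).* We use the lattice structure of the data, as Zhai (2018) does for Wasserstein distances. Let $h=(2m)^{-1/2}$, so that $V^{(2)}\in h\mathbb Z^L$. Define
$$\mathcal D=\{x/\|x\|:x\in h\mathbb Z^L,\ 0<\|x\|\le2\sqrt L\},\qquad\vartheta=\frac1{m\sqrt\ell},\qquad\eta=\frac{K}{m\ell^2}.$$
Let $\mathcal E=\mathcal E_1\cup\mathcal E_2$, where
$$\mathcal E_1=\{\mathbf e_1\}\times\{\|x\|=R\},\qquad\mathcal E_2=\{(1+\eta)\mathbf e_1\}\times(1+\vartheta)R\,\mathcal D .$$

The maximizer of $z'\mu$ over $\mathcal E_1$ is $(\mathbf e_1,Ru)$. The value at the point of $\mathcal E_2$ with direction $\omega\in\mathcal D$, minus this maximum, is
$$\eta z_1+R\|z^{(2)}\|\{(1+\vartheta)u'\omega-1\}=R\|z^{(2)}\|\Big\{\vartheta(1+o_p(1))-\frac{1+\vartheta}2\|u-\omega\|^2\Big\}.\tag{12}$$
Here we used $z_1=O_p(1)$ and $\eta/(R\sqrt L)=O(1/(m\ell))=o(\vartheta)$. The $o_p(1)$ term does not depend on $\omega$.

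By (12), wpa1 every maximizer over $\mathcal E$ has direction within $2\sqrt\vartheta$ of $u$. Thus $\|x-Ru\|=O_p(R\sqrt\vartheta)$. Let $\bar y=y^{(2)}/\|y^{(2)}\|$. Then (11) gives
$$\|u-\bar y\|=O_p\big((\sqrt\vartheta+\rho)/\ell\big)=o_p(\sqrt\vartheta).\tag{13}$$
It follows that $\|x\|_\infty\le R\|\bar y\|_\infty+O_p(R\sqrt\vartheta)=o_p(1)$. Hence $F=O_p(1)$, and $T(\lambda,\hat\Sigma)=(t_1+\gamma)/\hat\sigma_1$ wpa1.

For the statistic, $\bar y\in\mathcal D$ wpa1. By (13), expression (12) is then positive at $\omega=\bar y$. All maximizers lie in $\mathcal E_2$, so $t_1=1+\eta$ wpa1.

For the simulation, we show that $\bar y$ is far from $\mathcal D$. The cubes of side $h$ around the lattice points defining $\mathcal D$ have disjoint interiors and lie in a ball of radius $3\sqrt L$. Comparing volumes gives $|\mathcal D|\le(C_1/h)^L$ for a universal $C_1$. Wpa1 the coordinates of $y^{(2)}$ are conditionally independent normals with variances in $[1/2,2]$. Their joint density is then at most $2^L$ times that of $N(0,2I_L)$. A spherical cap of chordal radius $r\le1$ has normalized area at most $r^{L-1}$. Therefore, wpa1,
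$$P\big(\operatorname{dist}(\bar y,\mathcal D)\le3\sqrt\vartheta\mid\text{data}\big)\le(2C_1/h)^L(3\sqrt\vartheta)^{L-1}\le C_2\sqrt m\,(C_2\ell^{-1/4})^{L-1}.$$
The bound tends to zero because $L/\log n\to\infty$. By (13), $\operatorname{dist}(u,\mathcal D)>2\sqrt\vartheta$ wpa1. Then (12) is negative for every $\omega$, so $t_1=1$ wpa1.

Combining the two cases gives $T_n-\hat c\ge\eta/\hat\sigma_1-2\iota M_nK^{-1/2}$ wpa1. Since $\eta=K^2/(n\ell^2)$, this exceeds $\varepsilon_n$ wpa1. ∎

*Proof of Theorem 4.* The Cauchy–Schwarz inequality gives $\tau_n=O(1)$. Under either hypothesis $\delta_n\to0$ and $r_n\to0$. Assumption 1 again holds without remainder. Since $\Omega\Sigma=\sigma^2I$, we have $\chi_n=1$, $k_n=O(\sqrt K)$, $w_n=O(\bar w_n)$, and $T(z,\Sigma)\le\|z\|_\Omega/\sigma$.

By (9), each of $\hat Q_{WX}$, $\hat Q_{WW}$, and $\hat Q_{XX}$ has spectral error $O_p(\xi\sqrt{\ell/n})$. Define
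$$\Psi=Q_{WW}^{-1/2}Q_{WX}\Omega^{-1/2},\qquad\hat\Psi=\hat Q_{WW}^{-1/2}\hat Q_{WX}\Omega^{-1/2}.$$
The matrix $\Psi$ is orthogonal, and $\|\Omega^{-1/2}\|_S=O(\tau_n^{-1/2})$. Hence $\|\hat\Psi-\Psi\|_S=O_p(r_n)$, and
$$\|\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I\|_S=\|\hat\Psi'\hat\Psi-I\|_S=O_p(r_n).$$

With $B_i=g_0(X_i)-p(X_i)'\theta_0$,
$$\Omega^{1/2}S_n=\hat\Psi^{-1}\hat Q_{WW}^{-1/2}\,n^{-1/2}\sum_ip(W_i)(U_i+B_i).$$
As in the proof of Theorem 2, the $B_i$ contribute $O_p(\sqrt n\,b_n)$. By (8), $n^{-1/2}\sum_ip(W_i)U_i$ is within $O_p(\xi\sqrt{K/n})$ of some $N\sim N(0,\sigma^2Q_{WW})$. So Assumption 2 holds with $Z=Q_{WX}^{-1}N$.

Next, $n^{-1}\sum_i(\hat U_i-U_i)^2=O_p(b_n^2+K/(n\tau_n))$. Together with $K=O(\xi^2)$ and $b_n=o(n^{-1/2})$, this gives $\hat\sigma^2-\sigma^2=O_p(r_n)$. Therefore $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=(\hat\sigma^2/\sigma^2)(\hat\Psi'\hat\Psi)^{-1}$ is within $O_p(r_n)$ of $I$ in spectral norm. Assumptions 3 and 5 follow, and Theorem 1 gives (3).

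Under level invariance, $\|d_0\|_\Omega\le1$, because it is the $L^2$ norm of the projection of the constant $1$ onto the span of $p(W)$. Also $\|p(x)\|_\Sigma=O(\xi/\sqrt{\tau_n})$. So Assumption 6 and (2) hold with $a_n\asymp\xi/\sqrt{\tau_n}$ and $\varepsilon_n=\sqrt{e_n/a_n}$. ∎
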